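# Cross-Validation Residuals Are Contiguous to Fresh Test Errors in High-Dimensional Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the $n$ leave-one-out or generalized cross-validation (LOOCV or GCV) residuals of ridge regression can be told apart from the errors of the fitted model on $n$ fresh test points. We prove that no test does this reliably: the two joint laws are mutually contiguous. Outside an event of vanishing probability, the Kullback–Leibler divergence of the whole residual vector from an i.i.d. sample is bounded uniformly in the sample size and dimension. The result holds for sub-Gaussian features and for responses with an arbitrarily small Gaussian noise component. It needs no model for the regression function, and it covers the minimum-norm interpolator. Consequently, every functional of the out-of-sample error distribution that can be estimated from a test set can be estimated from the residuals, by the same procedure and at the same rate. The residuals falling in any rare set agree with test errors even in total variation. This gives the limit law of the conditional coverage of cross-validation prediction intervals at miscoverage levels as small as order $1/n$.

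## 1 INTRODUCTION

The most direct way to learn how a fitted model errs is to evaluate it on a test set. The resulting errors are an i.i.d. sample from the out-of-sample error distribution, so all of classical statistics applies to them. Cross-validation (CV) aims to produce a substitute for this sample from the training data alone.

For ridge regression with dimension $p$ proportional to the sample size $n$, Patil, Rinaldo and Tibshirani (2022) showed that the empirical distributions of the LOOCV and GCV residuals are weakly consistent for the error distribution. They raised the problem of which functionals CV can estimate. They established consistency for integrals of continuous functions of quadratic growth, and for variational functionals such as quantiles.

In this paper we ask about the residuals themselves. *Given a list of $n$ numbers, can one tell whether they are CV residuals or fresh test errors?* Weak consistency does not decide this, since it says nothing about extremes, spacings or other fine features of the list. There is also reason to expect that one can tell. Given the features, a typical pair of residuals has correlation of order $n^{-1/2}$, so the squared correlations add up to order $n$.

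We show that, once the features are averaged out, the total dependence among the residuals is bounded. This lets us treat all functionals at once.

### 1.1 Summary of Contributions

- The LOOCV and GCV residual vectors are each mutually contiguous with a vector of $n$ test errors (Theorem 1). This includes zero and negative regularization when $p>n$.
- The residuals that fall in a set of small probability are close in total variation to the test errors that fall in it (Theorem 2). For the whole vector, closeness in total variation is false (Proposition 3).
- Any rate of estimation achieved with a test set is achieved with the residuals, with no regularity required of the functional or the estimator (Corollary 4).
- Prediction intervals built from extreme residuals have the same limiting conditional coverage law as those built from a test set (Corollary 5).

### 1.2 Related Work

Most high-dimensional theory for CV concerns the mean squared residual. Hastie et al. (2022) and Patil et al. (2021) prove its consistency for ridge regression. Han and Xu (2023) study the resulting tuning, and Stark and Dörnemann (2026) obtain the rate $n^{-1/2}$ for GCV. In well-specified linear models, Pintelas (2026) finds the variance of the CV error and, for Gaussian data, a central limit theorem. That variance exceeds the one for independent losses, so the dependence among residuals does not vanish.

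The empirical distribution of the residuals is studied by Steinberger and Leeb (2023) and Amann et al. (2023) under algorithmic stability. Liang and Barber (2023) give related coverage bounds. The closest work to ours is Patil et al. (2022). To our knowledge, no earlier result controls the joint law of all $n$ residuals. Compared with Patil et al. (2022), we assume lighter feature tails and some Gaussian noise, and our conclusions are distributional rather than almost sure. For LOOCV we drop their assumption of independent feature coordinates.

Bounded divergence between an exchangeable law and a product law is known for mean-field Gibbs measures (Ben Arous and Zeitouni, 1999) and for permutation mixtures (Han and Niles-Weed, 2024). These results suggested the form of Theorem 1, though we use neither. Our proof combines entropy tensorization and the Efron–Stein inequality (Boucheron et al., 2013) with the second moment method for Gaussian mixtures (Ingster and Suslina, 2003).

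## 2 PRELIMINARIES

We observe i.i.d. pairs $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i\le n$, collected in $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$. Their law and dimension may change with $n$.

### 2.1 Ridge Regression

For a nonrandom $\lambda\in\mathbb R$, put
$$G=XX^\top/n+\lambda I_n,\qquad M=G^\dagger,\qquad a=My,\qquad \hat\beta=X^\top a/n. \tag{1}$$
Then $\hat\beta$ is the ridge estimator. For $\lambda=0$ it is the minimum-norm least squares solution.

### 2.2 Test Errors and Residuals

Let $P_b$ be the law of $y_0-x_0^\top b$ for a new pair $(x_0,y_0)$. The out-of-sample error distribution is $P_{\hat\beta}$. Let $e\in\mathbb R^n$ be the vector of errors of $\hat\beta$ on $n$ new pairs. Given the training data, $e\sim P_{\hat\beta}^{\otimes n}$.

The residual vector $r\in\mathbb R^n$ is
$$r_i=\frac{a_i}{\omega_i},\qquad \omega_i=M_{ii}\ \ \text{(LOOCV)},\qquad \omega_i=\operatorname{tr}[M]/n\ \ \text{(GCV)}, \tag{2}$$
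with $r_i=0$ if $\omega_i=0$. When $G$ is invertible, the smoother matrix is $I-\lambda M$. The $r_i$ are therefore the atoms of the two distribution estimates of Patil et al. (2022), including their ridgeless versions.

### 2.3 Contiguity

A sequence of laws $Q_n$ is *contiguous* to $Q_n'$ if $Q_n'(B_n)\to0$ implies $Q_n(B_n)\to0$. The sequences are *mutually contiguous* if this holds in both directions. In that case, any test between them whose size tends to zero also has power tending to zero. Bounded divergence gives one direction, since
$$Q(B)\le\frac{\mathrm{KL}(Q\|Q')+\log 2}{\log(1/Q'(B))}. \tag{3}$$
We write $\|Z\|_{\psi_2}=\inf\{v>0:\mathbb E e^{Z^2/v^2}\le2\}$. Unmarked norms are Euclidean or operator norms.

## 3 THE JOINT LAW OF THE RESIDUALS

Fix $K\ge1$ and $\nu\in(0,1]$. Constants $C,c>0$ depend only on $K$ and $\nu$.

**Assumption 1** (Feature distribution). For every $u\in\mathbb R^p$, $\|u^\top x_i\|_{\psi_2}\le K\|u\|$. For GCV only, we also require $p\le Kn$ and $x_i=\Sigma^{1/2}z_i$, where $\|\Sigma\|\le K$ and $z_i$ has independent centered entries of $\psi_2$ norm at most $K$.

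**Assumption 2** (Response distribution). For some $\sigma>0$, $y_i=s_i+\sigma g_i$, where $g_i\sim N(0,1)$ is independent of $(x_i,s_i)$ and $\mathbb E|s_i/\sigma|^{4+\nu}\le K$.

The term $s_i$ may depend on $x_i$ in any way, and may contain skewed, heteroskedastic or heavy-tailed noise. The Gaussian term may carry an arbitrarily small fixed share of the variance.

**Assumption 3** (Conditioning). We have $|\lambda|\le K$, and the event $\mathcal E=\{K^{-1}I\preceq G\preceq KI\}$ satisfies $\mathbb P(\mathcal E^c)\le K/n^2$.

For large enough $K$, this holds in two standard cases.

- Take any fixed $\lambda>0$ and $p=O(n)$. Assumption 1 and a net argument give $\|X\|=O(\sqrt n)$ with probability at least $1-e^{-n}$.
- Suppose $x_i=\Sigma^{1/2}z_i$ as in Assumption 1, with entries of unit variance, $\Sigma\succeq r_{\min}I$ and $p/n\to\gamma>1$. Then every fixed $\lambda>-(1-\sqrt\gamma)^2r_{\min}$ is allowed, which is the full range of Patil et al. (2022). Indeed, for each $\epsilon>0$ the smallest eigenvalue of $ZZ^\top/n$ is below $(1-\sqrt\gamma)^2-\epsilon$ with probability $O(n^{-2})$ (Bloemendal et al., 2014, Theorem 2.10).

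All results below hold for both choices of $r$ in (2).

**Theorem 1** (Contiguity). *Under Assumptions 1–3, there is a nonrandom law $\Pi$ on $\mathbb R$, depending on $n$, such that for $n\ge C$,*
$$\mathrm{KL}\big(\mathcal L(r\mid\mathcal E)\,\big\|\,\Pi^{\otimes n}\big)\le C. \tag{4}$$
*Moreover, $\mathcal L(r)$, $\mathcal L(e)$ and $\Pi^{\otimes n}$ are mutually contiguous as $n\to\infty$.*

The law $\Pi$ is within $o(1/n)$ in total variation of the unconditional law of one test error. By the theorem, a property of $n$ numbers holds with probability tending to one for the residuals if and only if it does so for the test errors.

More is true on rare sets. For a Borel set $A\subseteq\mathbb R$, let $v^A$ be the vector $v$ with every entry outside $A$ replaced by a symbol $*$. Let $\theta$ be the centered Cauchy law with scale $\sigma$.

**Theorem 2** (Rare residuals). *Under Assumptions 1–3, for every Borel set $A$,*
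$$\mathrm{TV}\big(\mathcal L(r^A),\mathcal L(e^A)\big)\le C\big(\theta(A)^c+n^{-c}\big). \tag{5}$$
*The same bound holds with $e$ replaced by $\xi\sim\Pi^{\otimes n}$.*

Thus any statistic computed from a receding tail or a shrinking window has the same limit law for $r$ as for $e$. Examples are the maximum, the Hill estimator, and local spacings. The restriction to rare sets is needed.

**Proposition 3** (No convergence in total variation). *Let $x_i\sim N(0,I_p)$ and $y_i\sim N(0,1)$ be independent, with $p=2n$ and $\lambda=0$. Then $\liminf_n\mathrm{TV}(\mathcal L(r),\mathcal L(e))\ge0.3$.*

Neither Assumption 2 nor Assumption 3 can simply be deleted. Consider LOOCV with $p=1$ and $x_i\equiv1$. If the $y_i$ are random signs and $\lambda=1$, distinct residuals differ by $2+2/(2n-1)$, whereas distinct test errors differ by $2$. If the $y_i$ are Gaussian and $\lambda=0$, the residuals sum to zero and the test errors almost surely do not.

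**Proof overview.** By tensorization, (4) follows if one residual carries only $O(1/n)$ information about all the others. Adding the $n$th observation acts on the other residuals essentially by shifting their responses by $-a_n\tilde Xx_n/n$, where $\tilde X$ holds the first $n-1$ rows. This shift has length of order one, so stability alone bounds the information only by a constant.

However, the direction of the shift is set by $x_n$, about which $r_n$ reveals little. Two conditionally independent copies of the shift have an inner product whose mean and variance are $O(1/n)$. Behind Gaussian noise, such a shift costs only $O(1/n)$ in divergence. Keeping track of the value of $r_n$ in this bound gives Theorem 2.

For the reverse contiguity, we remove a little Gaussian noise from $r$ and couple the result with an i.i.d. sample. The tails agree exactly and the sorted centers lie within bounded Euclidean distance. Restoring the noise then makes the two laws comparable. Full proofs are in the supplement.

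## 4 FUNCTIONAL ESTIMATION

### 4.1 Transfer of Rates

Let $\psi$ be a functional with values in a separable metric space, and let $\hat\psi$ be an estimator defined on $\mathbb R^n$. Both may depend on $n$, and we assume only measurability.

**Corollary 4** (Arbitrary functionals). *Under Assumptions 1–3, for any nonrandom $\rho_n$,*
$$\mathbb P\big\{\mathrm{dist}(\hat\psi(e),\psi(P_{\hat\beta}))>\rho_n\big\}\to0\quad\Longrightarrow\quad\mathbb P\big\{\mathrm{dist}(\hat\psi(r),\psi(P_{\hat\beta}))>3\rho_n\big\}\to0.$$
*In particular, $O_P$ and $o_P$ rates pass from $e$ to $r$.*

The target here is the error distribution of the model actually fitted. For a nonrandom target, Theorem 1 transfers rates in both directions. Three examples follow from standard facts about i.i.d. samples.

- *Discontinuous losses.* For any Borel functions $|t_n|\le1$, we have $n^{-1}\sum_it_n(r_i)-\int t_n\,dP_{\hat\beta}=O_P(n^{-1/2})$.
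- *The distribution function.* The Kolmogorov distance from the empirical law of $r$ to $P_{\hat\beta}$ is $O_P(n^{-1/2})$. Prediction intervals based on residual quantiles therefore have conditional coverage error $O_P(n^{-1/2})$, simultaneously over all levels.
- *The density.* The characteristic function of $P_{\hat\beta}$ is bounded in modulus by $e^{-\sigma^2u^2/2}$. For fixed $\sigma$, inverting the empirical characteristic function of $r$ over $|u|\le\sqrt{\log n}/\sigma$ estimates the error density with $L^2$ error $O_P((\log n)^{1/4}n^{-1/2})$.

### 4.2 Extreme Quantiles

A coverage error of order $n^{-1/2}$ is uninformative at miscoverage levels below $n^{-1/2}$. Theorem 2 covers these levels. Write $r_{(1)}\le\dots\le r_{(n)}$ for the sorted residuals, and let
$$\alpha_j=\mathbb P\Big\{y_0\notin\big[x_0^\top\hat\beta+r_{(j)},\ x_0^\top\hat\beta+r_{(n+1-j)}\big]\ \Big|\ X,y\Big\}.$$

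**Corollary 5** (Extreme prediction intervals). *Under Assumptions 1–3, $n\alpha_j$ converges in law to $\mathrm{Gamma}(2j,1)$ for each fixed $j$. If $j\to\infty$ and $j/n\to0$, then $(n\alpha_j-2j)/\sqrt{2j}$ converges in law to $N(0,1)$.*

These are the limits of the exact Beta law that Wilks (1941) found for an i.i.d. sample.

## 5 DISCUSSION

For ridge regression, CV residuals can replace a test set of the same size in any argument about rates of convergence, and in any limit theorem about rare residuals. They cannot replace it when computing standard errors of averages over the whole sample, as Proposition 3 shows.

Several questions remain open. Our proof uses Gaussian noise for exact conditioning, and a smooth noise density may suffice. We have not treated heavy-tailed features or a data-dependent $\lambda$, and we have not identified the limiting likelihood ratio. Finally, one observation perturbs the others in a nearly random direction for many regularized estimators, so contiguity may hold well beyond ridge regression.

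# Supplementary Material

Appendix A proves the main estimate, which concerns one residual given the others. Appendix B derives Theorems 1 and 2 from it, and Appendix C proves the remaining statements. Throughout, we take $n\ge C$ and rescale the responses so that $\sigma=1$.

Let $d(u,v)=u\log(u/v)-u+v$. This function is jointly convex and homogeneous of degree one. With $l=\log(u/v)$, the bound $d(u,v)\le(u-v)l$ gives the second inequality in
$$(\sqrt u-\sqrt v)^2\le d(u,v)\le\max(u,v)\min(|l|,l^2). \tag{6}$$
With $l'=\log(v/v')$, we also have
$$d(u,v')\le(2+|l'|)\,d(u,v)+2\max(v,v')\,l'^2. \tag{7}$$
To see this, write $d(u,v')=d(u,v)+d(v,v')+(u-v)l'$. Then apply (6) and Young's inequality $(u-v)z\le d(u,v)+v(e^z-1-z)$ at $z=l'/(1+|l'|)$.

Finally, Jensen's inequality shows that for $\ell\ge1$,
$$\mathbb Ee^{Z^2}\le Ce^\ell\quad\Longrightarrow\quad\|Z\|_{\psi_2}\le C\sqrt\ell. \tag{8}$$

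## A ONE RESIDUAL GIVEN THE OTHERS

**Deleting an observation.** A tilde marks a quantity computed from the first $n-1$ observations, keeping the factor $1/n$ in (1). For GCV we set $\tilde\omega_i=\operatorname{tr}[\tilde M]/(n-1)$. By interlacing, $\mathcal E\subseteq\tilde{\mathcal E}$. Put
$$k=\tilde Xx_n/n,\qquad w=\tilde Mk,\qquad J=I_p-\tilde X^\top\tilde M\tilde X/n,\qquad\kappa=M_{nn}/\omega_n.$$
Then $x_n^\top\tilde\beta=w^\top\tilde y$. On $\mathcal E$, block inversion gives
$$\begin{aligned}a_n&=M_{nn}(y_n-x_n^\top\tilde\beta),&\qquad a_{<n}&=\tilde M(\tilde y-a_nk),\\ M_{ii}&=\tilde M_{ii}+M_{nn}w_i^2\quad(i<n),&\qquad\hat\beta-\tilde\beta&=a_nJx_n/n.\end{aligned} \tag{9}$$
On $\tilde{\mathcal E}$ we have $\|\tilde X\|^2\le2Kn$, $\|J\|\le C$, $\tilde\omega_i\in[K^{-1},K]$ and $\|\tilde\beta\|\le C\|\tilde y\|/\sqrt n$. On $\mathcal E$ the analogous bounds hold for the full sample. There we also have $\|k\|,\|w\|\le C$ and $\kappa\in[K^{-2},K^2]$.

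For $m=s_n-x_n^\top\tilde\beta$, Assumptions 1 and 2 give
$$\mathbb E\big[|m|^{4+\nu}1_{\tilde{\mathcal E}}\big]\le C. \tag{10}$$

**Truncating the fit.** Let $Y_0=1+\mathbb Ey_1^2$. Define $\mathcal B=\mathcal E\cap\{\|y\|^2\le nY_0\}$ and $\tilde{\mathcal B}=\tilde{\mathcal E}\cap\{\|\tilde y\|^2\le nY_0\}$. The vectors $\beta^\circ=\hat\beta1_{\mathcal B}$ and $\tilde\beta^\circ=\tilde\beta1_{\tilde{\mathcal B}}$ have norm at most a constant $B_0\ge1$. The Marcinkiewicz–Zygmund inequality with exponent $2+\nu/2$, together with Assumption 3, gives
$$\mathbb P(\mathcal B^c)+\mathbb E\big[(1+\|\tilde\beta\|^21_{\tilde{\mathcal E}})1_{\tilde{\mathcal B}^c}\big]\le Cn^{-1-\nu/4}. \tag{11}$$

**Removing some noise.** Let $\Omega=\operatorname{diag}(\omega_i)$. Given $(X,s)$, and on $\mathcal E$, the vector $r$ is Gaussian. Its covariance $\Omega^{-1}M^2\Omega^{-1}$ has spectrum in $[K^{-4},K^4]$. Fix $0\le\delta\le\delta_0:=K^{-2}/2$. On $\mathcal E$, let $r^\delta$ be conditionally Gaussian with the same mean and with covariance reduced by $\delta^2I$.

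Let $f_b$ be the density of $s_0-x_0^\top b+\sqrt{1-\delta^2}\,g_0$. Let $\Pi^\delta$ be the law with density $\bar f=\mathbb Ef_{\beta^\circ}$. The law in Theorem 1 is
$$\Pi=\Pi^0=\Pi^\delta\star N(0,\delta^2).$$
Positive $\delta$ is needed only in Appendix B.3.

**Proposition 6** (Main estimate). *Let $q$ be the density of the measure $\mathbb P(r^\delta\in\cdot\,,\mathcal E)$. There is a probability density $q_0$ on $\mathbb R^{n-1}$ such that, for every Borel set $A$,*
$$\Delta(A):=\int_A\int_{\mathbb R^{n-1}}d\big(q(t',t),\,q_0(t')\bar f(t)\big)\,dt'\,dt\le\frac Cn\big(\theta(A)^c+n^{-c}\big). \tag{12}$$

To begin the proof, write $\mathcal D=(\tilde X,\tilde s)$ and $W=(x_n,s_n)$. On $\tilde{\mathcal E}$, set
$$T=\tilde\Omega^{-1}\tilde M,\qquad S_0=TT^\top-\delta^2I,\qquad R_{\mathcal D}=N(T\tilde s,S_0).$$
Off $\tilde{\mathcal E}$, set $R_{\mathcal D}=N(0,I)$. Let $q_0$ be the density of $\mathbb ER_{\mathcal D}$.

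Let $h_{\mathcal D}$ be the density of $\mathbb P(r_n^\delta\in\cdot\,,\mathcal E\mid\mathcal D)$. Let $Q_{\mathcal D,t}$ be the law of $r^\delta_{<n}$ given $\mathcal D$, $\mathcal E$ and $r_n^\delta=t$. Convexity of $d$ and the chain rule give
$$\Delta(A)\le\mathbb E\int_Ad(h_{\mathcal D},\bar f)\,dt+\mathbb E\int_Ah_{\mathcal D}(t)\,\mathrm{KL}(Q_{\mathcal D,t}\|R_{\mathcal D})\,dt. \tag{13}$$
We bound the two terms in Appendices A.1 and A.2, using lemmas proved in Appendix A.3.

### A.1 The Marginal Term

By (9), $r_n=\kappa(m+g_n)$ on $\mathcal E$. Hence, given $(X,s)$, the variable $r_n^\delta$ has the law of $\kappa m+\sqrt{\kappa^2-\delta^2}\,g_n$.

Write $\varphi_\kappa$ for the $N(\kappa m,\kappa^2-\delta^2)$ density, and $\mathbb E_W$ for integration over $W$ alone. Put $h=\mathbb E_W[1_{\mathcal E}\varphi_\kappa]$. Then $h_{\mathcal D}=\mathbb E[h\mid\mathcal D]$ and $f_{\tilde\beta}=\mathbb E_W\varphi_1$. Let $b'$ be an independent copy of $\beta^\circ$. By convexity, the first term of (13) is at most $\mathbb E\int_Ad(h,f_{b'})$.

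Convexity in $W$ and the formula for the divergence between two normal laws give
$$\int d(h,f_{b'})\le C\big(1+\|\tilde\beta\|^21_{\tilde{\mathcal E}}\big).$$
By (11), the event $\tilde{\mathcal B}^c$ therefore contributes at most $Cn^{-1-\nu/4}$.

On $\tilde{\mathcal B}$, apply (7) with $(u,v,v')=(h,f_{\tilde\beta},f_{b'})$. By Lemma 8, $|l'|\le C(1+t^2)$ and the last term of (7) contributes at most $C\theta(A)/n$. By convexity, the other term contributes at most
$$C\,\mathbb E\Big[1_{\tilde{\mathcal B}}\int_A(1+t^2)\big\{1_{\mathcal E^c}\,\varphi_1+1_{\mathcal E}\,d(\varphi_\kappa,\varphi_1)\big\}\,dt\Big]. \tag{14}$$
By Hölder's inequality and (10), the part on $\mathcal E^c$ is at most $C\,\mathbb P(\mathcal E^c)^{(2+\nu)/(4+\nu)}\le Cn^{-1-c}$. For LOOCV, $\kappa=1$ and the part on $\mathcal E$ vanishes.

For GCV, put $\epsilon=|\kappa-1|(1+|m|)$. Let $v$ be the distance from $t$ to the mean of whichever of $\varphi_\kappa,\varphi_1$ is larger at $t$. Then $|\log(\varphi_\kappa/\varphi_1)|\le C(\epsilon+\epsilon^2)(1+v^2)$, so (6) yields
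$$d(\varphi_\kappa,\varphi_1)\le C\epsilon^2\big(e^{-c(t-m)^2}+e^{-c(t-\kappa m)^2}\big).$$
It follows that
$$\begin{aligned}\int_A(1+t^2)\,d(\varphi_\kappa,\varphi_1)\,dt&\le C\epsilon^2(1+m^2)\min\{1,(1+m^2)\theta(A)\}\\&\le C(\kappa-1)^2(1+|m|)^{4+\nu/2}\,\theta(A)^{\nu/4}.\end{aligned}$$
Hölder's inequality, (10) and Lemma 9 bound its contribution to (14) by $C\theta(A)^{\nu/4}/n$. Thus the first term of (13) satisfies the bound in (12).

### A.2 The Conditional Term

Fix $\mathcal D$ for which $\tilde{\mathcal E}$ holds, and $t$ with $h_{\mathcal D}(t)>0$. Put $\ell=1+\log_+(1/h_{\mathcal D}(t))$. We will show that
$$\mathrm{KL}(Q_{\mathcal D,t}\|R_{\mathcal D})\le\frac{C\ell^4}{n}\Big(1+t^4+\frac{\|\tilde s\|^2}n\Big). \tag{15}$$

**Step 1: a Gaussian mixture.** Condition also on a value of $W$ for which $\mathcal E$ holds. Then $r_n\sim N(t_0,\tau^2)$, where $t_0=\kappa(s_n-w^\top\tilde s)$ and $\tau^2=\kappa^2(1+\|w\|^2)$. Regressing $\tilde g$ on $r_n$ gives
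$$\tilde g=g^\perp-\kappa w(r_n-t_0)/\tau^2,$$
where $g^\perp\sim N(0,I-\kappa^2ww^\top/\tau^2)$ is independent of $r_n$.

Put $\Lambda=\operatorname{diag}(\tilde\omega_i/\omega_i)_{i<n}$ and $\zeta=\kappa w/\tau^2+\omega_nk$. By (9),
$$r_{<n}=\Lambda T\big(\tilde s+g^\perp-\omega_nt_0k-\zeta(r_n-t_0)\big).$$
Let $\tau_\delta^2=\tau^2-\delta^2$ and $\eta=(t-t_0)/\tau_\delta$. Subtract $\delta^2I$ from the joint covariance and condition on the last coordinate. This shows that, given $W$ and $r_n^\delta=t$, the vector $r_{<n}^\delta$ has law
$$N_W=N\Big(\Lambda T(\tilde s+tu_1+\eta u_2),\ \ \Lambda T(I-VV^\top)T^\top\Lambda-\delta^2I\Big), \tag{16}$$
where
$$u_1=-\omega_nk,\qquad u_2=\omega_n\tau_\delta k-\frac{\tau^2}{\tau_\delta}\zeta,\qquad V=\Big[\frac\kappa\tau w,\ \frac{\delta\tau}{\tau_\delta}\zeta\Big]\in\mathbb R^{(n-1)\times2}.$$

The covariance in (16) is a Schur complement of a matrix with spectrum in $[\frac34K^{-4},K^4]$, so its spectrum lies in the same interval. This remains true when $\Lambda$ is replaced by $I$, since that amounts to replacing $\omega_i$ by $\tilde\omega_i\in[K^{-1},K]$ for $i<n$. The spectrum of $S_0$ also lies in this interval.

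We have $Q_{\mathcal D,t}=\mathbb E^*N_W$. Here $\mathbb P^*$ has density $1_{\mathcal E}\,\phi(\eta)/(\tau_\delta h_{\mathcal D}(t))$ with respect to the law of $W$, and $\phi$ is the standard normal density.

**Step 2: the perturbations have no preferred direction.** For a unit vector $u$, both $\mathbb E^*e^{\eta^2/2}$ and $\mathbb E^*e^{(u^\top x_n)^2/K^2}$ are at most $Ce^\ell$. By (8), $\eta$ and $u^\top x_n$ have $\psi_2(\mathbb P^*)$ norm at most $C\sqrt\ell$.

Call a vector $v=v(W)$ *diffuse* if $\|v\|\le C$ and
$$\|u^\top v\|_{\psi_2(\mathbb P^*)}\le C\sqrt{\ell/n}\,\|u\|\quad\text{for every fixed }u.$$
Since $\|\tilde X\|\le C\sqrt n$, the vector $k$ is diffuse. The property is preserved by sums, by bounded scalar factors depending on $W$, and by bounded matrices depending only on $\mathcal D$. Hence $w$, $u_1$, $u_2$ and the columns of $V$ are diffuse.

**Step 3: simplifying the mixture.** Define $N_W'$ by (16), with $\Lambda$ replaced by $I$ and $\eta$ by $\eta'=\eta\,1\{|\eta|\le(n/\ell)^{1/4}\}$. Let $Q'=\mathbb E^*N_W'$.

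For normal laws whose covariances have spectra in $[c,C]$, the divergence is at most $C$ times the sum of the squared distance between the means and the squared Frobenius distance between the covariances. By convexity,
$$\mathrm{KL}(Q_{\mathcal D,t}\|Q')\le C\,\mathbb E^*\Big[\|\Lambda-I\|_F^2(1+t^2+\eta^2)+\|(\Lambda-I)T\tilde s\|^2+(\eta-\eta')^2\Big].$$
By (9), $|\Lambda_{ii}-1|\le C(w_i^2+1/n)$ for both LOOCV and GCV. Since $w$ is diffuse, $\|\Lambda_{ii}-1\|_{L^4(\mathbb P^*)}\le C\ell/n$. Also, $\mathbb E^*(\eta-\eta')^2\le(\ell/n)\,\mathbb E^*\eta^6\le C\ell^4/n$. Therefore
$$\mathrm{KL}(Q_{\mathcal D,t}\|Q')\le\frac{C\ell^4}n\Big(1+t^2+\frac{\|\tilde s\|^2}n\Big). \tag{17}$$

**Step 4: the second moment.** The map $z\mapsto S_0^{-1/2}(z-T\tilde s)$ sends $R_{\mathcal D}$ to $N(0,I)$ and $N_W'$ to $N(\mu,I-UU^\top)$, where
$$\mu=S_0^{-1/2}T(tu_1+\eta'u_2),\qquad U=S_0^{-1/2}TV.$$
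The spectral bounds in Step 1 give $\|U\|^2\le1-c$.

Let $\vartheta=\mu+\mathrm iUg'$ with $g'\sim N(0,I_2)$. The density of $N(\mu,I-UU^\top)$ with respect to $N(0,I)$ is
$$L_W(z)=\mathbb E_{g'}\exp(\vartheta^\top z-\vartheta^\top\vartheta/2).$$
This expectation converges absolutely because $\|U\|<1$, and the identity follows by comparing moment generating functions.

Use bars for an independent copy, and put $\Gamma=U^\top\bar U$. Bounding the integrand by its modulus gives
$$\int L_WL_{\bar W}\,dN(0,I)=\mathbb E_{g',\bar g'}\,e^{\vartheta^\top\bar\vartheta}\le e^{\mu^\top\bar\mu}\det(I_2-\Gamma^\top\Gamma)^{-1/2}\le e^Y,$$
where $Y=\mu^\top\bar\mu+C\|\Gamma\|_F^2$. Hence $1+\chi^2(Q'\|R_{\mathcal D})\le\mathbb E^*e^Y$, with $W$ and $\bar W$ drawn independently from $\mathbb P^*$.

By Step 2 and the truncation of $\eta$, for every fixed unit vector $u$,
$$\|u^\top\mu\|_{L^4}\le C(|t|+\sqrt\ell)\sqrt{\ell/n},\qquad\|u^\top\mu\|_{\psi_2}\le C\big(|t|+(n/\ell)^{1/4}\big)\sqrt{\ell/n}.$$
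Moreover, $\|\bar\mu\|\le C(|t|+|\bar\eta'|)$. The entries of $\Gamma$ are bounded by one and have $\psi_2$ norm at most $C\sqrt{\ell/n}$.

Set $\epsilon=(\ell+t^2)\sqrt{\ell/n}$. Conditioning on $\bar W$, and using $\mathbb E^*\mu^\top\bar\mu=\|\mathbb E^*\mu\|^2$, we obtain
$$\mathbb E^*Y\le C\epsilon^2,\qquad\|Y\|_{L^4}\le C\epsilon,\qquad\|Y\|_{\psi_2}\le C(1+\epsilon).$$
If $\epsilon\le1$, then $e^Y\le1+Y+Y^2e^{|Y|}$ and the Cauchy–Schwarz inequality give $\mathbb E^*e^Y\le1+C\epsilon^2$. If $\epsilon>1$, then $\log\mathbb E^*e^Y\le\log2+\|Y\|_{\psi_2}^2/4\le C\epsilon^2$. In both cases,
$$\log\big(1+\chi^2(Q'\|R_{\mathcal D})\big)\le C\ell^3(1+t^4)/n. \tag{18}$$

The Donsker–Varadhan inequality, applied to $\log(dQ'/dR_{\mathcal D})$, gives
$$\mathrm{KL}(Q_{\mathcal D,t}\|R_{\mathcal D})\le2\,\mathrm{KL}(Q_{\mathcal D,t}\|Q')+\log\big(1+\chi^2(Q'\|R_{\mathcal D})\big).$$
Together with (17) and (18), this proves (15).

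**Step 5: integration.** Let $Z=\ell^4(1+t^4+\|\tilde s\|^2/n)1_{\mathcal E}$, evaluated at $t=r_n^\delta$. By (15), the second term of (13) is at most $(C/n)\,\mathbb E[Z\,1\{r_n^\delta\in A\}]$.

By (10), $\mathbb E[|r_n^\delta|^{4+\nu}1_{\mathcal E}]\le C$. In addition,
$$\mathbb E\bigg[\frac{1_{\mathcal E}}{h_{\mathcal D}(r_n^\delta)\,(1+(r_n^\delta)^2)}\bigg]\le\int\frac{dt}{1+t^2}.$$
These two bounds show that each moment of $\ell1_{\mathcal E}$ is bounded. Hence $\mathbb EZ^{1+\nu/8}\le C$.

Since $(1+t^2)\varphi_\kappa(t)\le C(1+m^2)$, we also have $\mathbb P(r_n^\delta\in A,\mathcal E)\le C\theta(A)$. Hölder's inequality now bounds the second term of (13) by $C\theta(A)^c/n$. This proves Proposition 6. ∎

### A.3 Auxiliary Lemmas

In the next two lemmas, $b$ denotes either $\beta^\circ$ or $\tilde\beta^\circ$, and $b'$ is an independent copy of $\beta^\circ$.

**Lemma 7** (Smooth functions of the fit). *Let $\Phi\in C^2(\mathbb R^p)$, with $|\Phi|$, $\|\nabla\Phi\|$ and $\|\nabla^2\Phi\|$ bounded by one. Then $\mathbb E(\Phi(b)-\Phi(b'))^2\le C/n$.*

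*Proof.* Let $H=\Phi(\hat\beta)1_{\mathcal E}$ and $\tilde H=\Phi(\tilde\beta)1_{\tilde{\mathcal E}}$. On $\mathcal E$, Taylor's theorem, (9) and $\|x_n\|^2\le2Kn$ give
$$|H-\tilde H|\le\frac Cn\Big\{|m+g_n|\,\big|x_n^\top J\nabla\Phi(\tilde\beta)\big|+(m+g_n)^2\Big\}.$$
The vector $J\nabla\Phi(\tilde\beta)$ is independent of $x_n$ and bounded on $\tilde{\mathcal E}$. By (10) and Assumptions 1 and 3, $\mathbb E(H-\tilde H)^2\le C/n^2$.

Since $H$ is symmetric in the observations, the Efron–Stein inequality gives $\operatorname{Var}H\le C/n$. Finally, $\Phi(\beta^\circ)=H$ on $\mathcal B$ and $\Phi(\tilde\beta^\circ)=\tilde H$ on $\tilde{\mathcal B}$, and (11) controls the complements. ∎

**Lemma 8** (Concentration of the error density). *For $\|\beta\|\le B_0$,*
$$e^{-C(1+t^2)}\le f_\beta(t)\le C(1+t^2)^{-2}.$$
*Moreover, for every $t$,*
$$\mathbb E\bigg[\max\{f_b(t),f_{b'}(t)\}\log^2\frac{f_b(t)}{f_{b'}(t)}\bigg]\le\frac C{n(1+t^2)}. \tag{19}$$
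*Consequently, for every Borel set $A$,*
$$\mathbb E\int_A\big\{d(f_{\beta^\circ},\bar f)+d(\bar f,f_{\beta^\circ})\big\}\,dt\le\frac{C\theta(A)}n. \tag{20}$$

*Proof.* Put $\varsigma=\sqrt{1-\delta^2}$ and $\eta=(t-s_0+x_0^\top\beta)/\varsigma$, so that $f_\beta(t)=\mathbb E\phi(\eta)/\varsigma<1$. The lower bound on $f_\beta$ is Jensen's inequality. The upper bound follows from $(1+t^2)^2\phi(\eta)\le C\{1+(s_0-x_0^\top\beta)^4\}$.

Fix $t$ and let $\ell_\beta=1-\log f_\beta(t)$. Let $\mathbb P^*$ be the law of $(x_0,s_0)$ tilted by $\phi(\eta)$. For a unit vector $u$, (8) shows that $\eta$ and $u^\top x_0$ have $\psi_2(\mathbb P^*)$ norm at most $C\sqrt{\ell_\beta}$. Differentiating in $\beta$ along $u$ gives
$$\partial_u\ell_\beta=\varsigma^{-1}\,\mathbb E^*[\eta\,u^\top x_0],\qquad\partial_u^2\ell_\beta=\varsigma^{-2}\big\{\mathbb E^*(u^\top x_0)^2-\operatorname{Var}^*(\eta\,u^\top x_0)\big\}.$$
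Thus $\|\nabla\ell_\beta\|\le C\ell_\beta$ and $\|\nabla^2\ell_\beta\|\le C\ell_\beta^2$. The first bound makes $\log\ell_\beta$ Lipschitz, so $c\ell_0\le\ell_\beta\le C\ell_0$ for $\|\beta\|\le2B_0$.

Let $\chi$ be a smooth radial cutoff that equals one for $\|\beta\|\le B_0$ and zero for $\|\beta\|\ge2B_0$. Lemma 7, applied to $\Phi(\beta)=\chi(\beta)\ell_\beta/(C\ell_0^2)$, gives $\mathbb E(\ell_b-\ell_{b'})^2\le C\ell_0^4/n$. For $\|\beta\|\le B_0$,
$$f_\beta(t)\,\ell_0^4\le Cf_\beta(t)\,\ell_\beta^4\le Cf_\beta(t)^{1/2}\le\frac C{1+t^2}.$$
This proves (19). Inequality (20) follows from (6) and Jensen's inequality in $b'$. ∎

**Lemma 9** (GCV weights). *For GCV and each $j\ge1$, $\|(\kappa-1)1_{\mathcal E}\|_{L^j}\le C_jn^{-1/2}$.*

*Proof.* On $\mathcal E$ we have $|\kappa-1|\le(K/n)\sum_i|M_{nn}-M_{ii}|$. Fix $i<n$, and let $J'$ be the analogue of $J$ with both rows $i$ and $n$ deleted. It has norm at most $C$ on an event that contains $\mathcal E$ and depends only on the remaining rows.

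The block of $M$ indexed by $\{i,n\}$ is the inverse of $\lambda I_2+[x_i,x_n]^\top J'[x_i,x_n]/n$, and its determinant is at most $K^2$. Hence
$$|M_{nn}-M_{ii}|\le K^2\,\big|x_i^\top J'x_i-x_n^\top J'x_n\big|/n.$$
Given $J'$, the two quadratic forms have the same mean. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), each deviates from it by at most $C_j\|\Sigma^{1/2}J'\Sigma^{1/2}\|_F\le C_j\sqrt n$ in $L^j$. ∎

## B PROOFS OF Theorems 1 AND 2

Let $L=q/\bar f^{\otimes n}$ and $L_0=q_0/\bar f^{\otimes(n-1)}$. The function $L$ is symmetric. Expectations of $L$ and $L_0$ are taken over $\xi\sim(\Pi^\delta)^{\otimes n}$.

### B.1 Bounded Divergence

Write $\operatorname{Ent}(L)=\mathbb E\,d(L,\mathbb EL)$, and let $\operatorname{Ent}_i$ be the same functional in coordinate $i$ alone. Entropy tensorization states that $\operatorname{Ent}(L)\le\sum_i\mathbb E\operatorname{Ent}_i(L)$ (Boucheron et al., 2013, Chapter 4). Since $v\mapsto\mathbb E\,d(L,v)$ is minimized at the mean, Proposition 6 gives
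$$\mathbb P(\mathcal E)\,\mathrm{KL}\big(\mathcal L(r^\delta\mid\mathcal E)\,\big\|\,(\Pi^\delta)^{\otimes n}\big)=\operatorname{Ent}(L)\le n\,\mathbb E\,d(L,L_0)=n\Delta(\mathbb R)\le C. \tag{21}$$
Taking $\delta=0$ proves (4). By (3), $\mathcal L(r)$ is contiguous to $\Pi^{\otimes n}$.

Let $e^\circ$ be the vector of test errors of $\beta^\circ$. By (20) with $\delta=0$, the divergence between $\mathcal L(\beta^\circ,e^\circ)$ and $\mathcal L(\beta^\circ)\otimes\Pi^{\otimes n}$ is bounded in both directions. Since $(\beta^\circ,e^\circ)=(\hat\beta,e)$ on $\mathcal B$,
$$\mathcal L(\hat\beta,e)\ \text{ and }\ \mathcal L(\hat\beta)\otimes\Pi^{\otimes n}\ \text{ are mutually contiguous.} \tag{22}$$
To finish Theorem 1, it remains to show that $\Pi^{\otimes n}$ is contiguous to $\mathcal L(r)$. We do this in Appendix B.3.

### B.2 Rare Residuals

Lemma 8 gives $\Pi^\delta(A)\le C\theta(A)$. We may therefore assume $\Pi^\delta(A)\le1/2$, since otherwise the bounds to be proved are trivial.

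Let $L^A$ and $L_0^A$ be the conditional expectations of $L$ and $L_0$ given $\xi^A$. By (6) and convexity, for $A'\in\{A,A^c\}$,
$$\mathbb E\Big[\big(\sqrt{L^A}-\sqrt{L_0^A}\big)^21\{\xi_n\in A'\}\Big]\le\Delta(A').$$
Let $L_*^A$ be $L^A$ with its last argument set to $*$. Neither $L_*^A$ nor $L_0^A$ depends on $\xi_n$, and $L_*^A=L^A$ when $\xi_n\notin A$. Hence
$$\mathbb E\big(\sqrt{L^A}-\sqrt{L_*^A}\big)^2\le2\Delta(A)+2\,\frac{\Pi^\delta(A)}{\Pi^\delta(A^c)}\,\Delta(A^c)\le\frac Cn\big(\theta(A)^c+n^{-c}\big).$$
By symmetry and the Efron–Stein inequality, $\operatorname{Var}\sqrt{L^A}\le C(\theta(A)^c+n^{-c})$.

Since $\mathbb EL^A=\mathbb P(\mathcal E)$, we have $0\le1-\mathbb E\sqrt{L^A}\le\mathbb P(\mathcal E^c)+\operatorname{Var}\sqrt{L^A}$. Also, $\mathbb E|L^A-1|\le2\|\sqrt{L^A}-1\|_{L^2}$. With a smaller $c$, we conclude that
$$\mathrm{TV}\big(\mathcal L((r^\delta)^A\mid\mathcal E),\ \mathcal L(\xi^A)\big)\le C\big(\theta(A)^c+n^{-c}\big). \tag{23}$$

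Now take $\delta=0$. By (20) and convexity, the density $\mathbb Ef_{\beta^\circ}^{\otimes n}$ of $e^\circ$ also satisfies (12), with $q_0=\mathbb Ef_{\beta^\circ}^{\otimes(n-1)}$. The same argument then gives the bound (23) for $(e^\circ)^A$. Theorem 2 follows from (11) and the triangle inequality. ∎

### B.3 Reverse Contiguity

Take $\delta=\delta_0$ and fix $\varepsilon>0$. Let $r'\sim\mathcal L(r^\delta\mid\mathcal E)$ and $\xi'\sim(\Pi^\delta)^{\otimes n}$. Apply (23) with $A=[-R,R]^c$, where $R=R(\varepsilon)$ is large. For large $n$, we can then couple $r'$ and $\xi'$ so that $(r')^A=(\xi')^A$ with probability at least $1-\varepsilon$.

Let $F$ be the distribution function of $\Pi^\delta$. The empirical distribution function of $\xi'$ is uniformly within $D/\sqrt n$ of $F$, except with probability at most $2e^{-2D^2}$ (Massart, 1990). By (3) and (21), the same holds for $r'$, except with probability at most $C/(2D^2-\log2)$. Choose $D=D(\varepsilon)\ge1$ so that both probabilities are at most $\varepsilon$.

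On the intersection of these three events, sort both vectors. They agree in every position whose entry lies outside $[-R,R]$. In the other positions, $|F(r'_{(i)})-F(\xi'_{(i)})|\le2D/\sqrt n$. By Lemma 8, $F'\ge e^{-C(1+R^2)}$ on $[-R,R]$. The sorted vectors are therefore within Euclidean distance $D'=2De^{C(1+R^2)}$, which does not depend on $n$.

Let $B\subseteq\mathbb R^n$ be a permutation invariant Borel set, and put $\Psi(v)=N(v,\delta^2I)(B)$. The function $\Psi$ is symmetric, and the Cauchy–Schwarz inequality gives
$$\Psi(v)\le e^{\|v-v'\|^2/(2\delta^2)}\,\Psi(v')^{1/2}.$$
Since $\mathbb E\Psi(\xi')=\Pi^{\otimes n}(B)$ and $\mathbb E\Psi(r')=\mathbb P(r\in B\mid\mathcal E)$, we obtain
$$\Pi^{\otimes n}(B)\le3\varepsilon+e^{D'^2/(2\delta^2)}\,\mathbb P(r\in B\mid\mathcal E)^{1/2}.$$

Now let $L$ be the likelihood ratio for $\delta=0$, and take $B=\{L<\alpha\}$. Then $\mathbb P(r\in B,\mathcal E)\le\alpha$. Letting $n\to\infty$, then $\alpha\to0$, then $\varepsilon\to0$, shows that
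$$\lim_{\alpha\to0}\ \limsup_{n\to\infty}\ \Pi^{\otimes n}(L<\alpha)=0.$$
For arbitrary Borel sets $B_n$, we have $\Pi^{\otimes n}(B_n)\le\Pi^{\otimes n}(L<\alpha)+\mathbb P(r\in B_n)/\alpha$. Hence $\Pi^{\otimes n}$ is contiguous to $\mathcal L(r)$, and Theorem 1 is proved. ∎

## C REMAINING PROOFS

Here $\delta=0$, and $\xi\sim\Pi^{\otimes n}$ is independent of the training data.

### C.1 Proof of Proposition 3

The quantity $\|\hat\beta\|^2=y^\top(XX^\top)^{-1}y$ is distributed as a ratio $\chi_n^2/\chi_{n+1}^2$ of independent variables. Also, $\|e\|^2$ equals $1+\|\hat\beta\|^2$ times a further independent $\chi_n^2$. By the delta method, $\sqrt n(\|e\|^2/n-2)$ converges in law to $N(0,12)$.

The limiting spectral density of $G$ is the Marchenko–Pastur density $\sqrt{(u_+-u)(u-u_-)}/(2\pi u)$, where $u_\pm=(\sqrt2\pm1)^2$. The substitution $u\mapsto1/u$ shows that its moments of orders $-1$ and $-4$ equal those of orders $0$ and $3$, namely $1$ and $22$. Together with Assumption 3, this gives $\operatorname{tr}[M]/n\to1$ and $\operatorname{tr}[M^4]/n\to22$ in probability. Since $n/M_{ii}\sim\chi_{n+1}^2$, we have $\max_i|\omega_i-1|\to0$ in probability for both choices of weights.

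Given $X$, we have $r\sim N(0,S)$ with $S=\Omega^{-1}M^2\Omega^{-1}$. Here $\|S\|\le C$ on $\mathcal E$, and $\operatorname{tr}[S^2]/n\to22$. So $(\|r\|^2-\operatorname{tr}S)/\sqrt n$ is conditionally asymptotically $N(0,44)$.

Consider the set $\{v:\sqrt n\,|\|v\|^2/n-2|\le5\}$. Its probability under $\mathcal L(e)$ tends to $\mathbb P(|N(0,12)|\le5)>0.85$. Among intervals of a given length, a centered normal law gives the most mass to the centered one. The probability under $\mathcal L(r)$ therefore has upper limit at most $\mathbb P(|N(0,44)|\le5)<0.55$. ∎

### C.2 Proof of Corollary 4

By (22) and the hypothesis, $\mathrm{dist}(\hat\psi(\xi),\psi(P_{\hat\beta}))\le\rho_n$ with probability tending to one. By Fubini's theorem, we can fix a value of $\xi$ to obtain a nonrandom $\psi_n$ such that $\mathrm{dist}(\psi_n,\psi(P_{\hat\beta}))\le\rho_n$ with probability tending to one.

Then $\mathrm{dist}(\hat\psi(\xi),\psi_n)\le2\rho_n$ with probability tending to one. By Theorem 1, the same holds with $r$ in place of $\xi$, and the triangle inequality gives the claim. For $O_P$ rates, apply it with $\rho_n$ multiplied by an arbitrary divergent sequence. For $o_P$ rates, multiply by a sequence that tends to zero slowly enough. ∎

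### C.3 Proof of Corollary 5

By Lemma 8, $\bar f(t)\ge e^{-C(1+t^2)}$. We can therefore let $R_n\to\infty$ so slowly that each half of $A=[-R_n,R_n]^c$ has $\Pi$-probability of larger order than $j/n$.

For $v\in\mathbb R^n$, put $O(v)=[v_{(j)},v_{(n+1-j)}]^c$. With probability tending to one, $\xi$ has at least $j$ entries in each half of $A$. In that case $O(\xi)$ is contained in $A$ and is determined by $\xi^A$. By Theorem 2, the same holds for $r$. Moreover, the law of $\Pi(O(r))$ is within $o(1)$ in total variation of that of $\Pi(O(\xi))$, which is $\mathrm{Beta}(2j,n+1-2j)$.

Since $\theta(A)\to0$, inequalities (6) and (20) give
$$\sup_{O\subseteq A}\Big|\sqrt{P_{\beta^\circ}(O)}-\sqrt{\Pi(O)}\Big|^2\le\int_A\Big(\sqrt{f_{\beta^\circ}}-\sqrt{\bar f}\Big)^2dt=o_P(1/n).$$
On $\mathcal B$ we have $\alpha_j=P_{\beta^\circ}(O(r))$. Hence $\sqrt{n\alpha_j}=\sqrt{n\Pi(O(r))}+o_P(1)$, and so $n\alpha_j=n\Pi(O(r))+o_P(\sqrt j)$. Both claims now follow from the Gamma and normal limits of the Beta law. ∎
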